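# Asymptotics of the spectrum of the Pólya-Gamma data augmentation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Khare proved that the Pólya-Gamma sampler for logistic regression with a proper normal prior is trace class, and estimated its spectrum by random matrices. We ask how that spectrum decays, and how much of it the random matrices recover. For every full rank design with $p$ columns, and every normal, flat or partly flat prior giving a proper posterior, we prove
$$-\log\lambda_r\sim \frac{p\pi^2}{\log r}\Big(\frac rA\Big)^{1/p}.$$
The constant $A$ is an explicit rational number, obtained by counting chains of subspaces spanned by rows of the design. Under a proper prior it depends only on which sets of rows are linearly dependent. A flat prior multiplies it by $2^p$. For proper priors we deduce a sharp threshold for random matrix estimation. Of the $m$ eigenvalues computed from $m$ iterations with the exact kernel, about $A(\pi^{-2}\log m\log\log m)^p$ have vanishing relative error, and those beyond this threshold are negative. We also find the threshold for the Monte Carlo version of the method.

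*MSC:* Primary 60J22; secondary 47B06, 62F15.

*Keywords:* Data augmentation, eigenvalues of Markov operators, Pólya-Gamma sampler, Weyl law, matroids.

## 1. Introduction

The Pólya-Gamma (PG) sampler of Polson, Scott and Windle (2013) is a standard data augmentation (DA) algorithm for Bayesian logistic regression. Like every DA chain, it defines a positive self-adjoint operator $K$ on $L^2(\Pi)$, where $\Pi$ is the target distribution. When $K$ is compact, its eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$ are the rates at which successive modes of the chain forget the starting point. They can be computed for certain conjugate models (Diaconis, Khare and Saloff-Coste, 2008), but no formula is available for the PG sampler.

Most work on this sampler concerns its speed of convergence. Choi and Hobert (2013) proved uniform ergodicity under a proper normal prior, and Lee and Zhang (2024) bounded the mixing time. Under a flat prior, Wang and Roy (2018) proved geometric ergodicity. For the rest of the spectrum, the strongest result we know is summability. It was proved for proper normal priors by Chakraborty and Khare (2019) and by Davis and Hobert (2021). For a flat prior it was proved in the one-way layout by Choi and Román (2017).

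Summability allows the spectrum to be estimated. Building on Koltchinskii and Giné (2000) and Adamczak and Bednorz (2015), Chakraborty and Khare (2019) construct an $m\times m$ matrix from $m$ iterations and show that its spectrum converges to that of $K$ in $\ell_2$. The PG sampler is their application with an infinite state space. Convergence in $\ell_2$, however, does not say how many of the $m$ computed numbers approximate the eigenvalues they stand for. That depends on how fast the eigenvalues decay.

We determine this decay, including the constant (Theorem 3.1). The constant is combinatorial: the responses play no role, and a proper prior can be changed arbitrarily without affecting it. Along the way we show that a proper posterior always makes $K$ trace class (Lemma 2.1), which strengthens the two flat prior results above. We then locate the index at which the random matrix estimates stop being accurate (Theorem 3.2).

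The closest analytic results concern widths of classes of holomorphic functions on a fixed compact set in $\mathbb C^p$. These decay like $\exp(-cr^{1/p})$, with $c$ given by a capacity. See Widom (1972) for $p=1$, and Bandtlow and Nivoche (2022) for the theorem of Zakharyuta and Nivoche in general. In our problem the relevant set grows with $r$, and the functions are restrictions from $\mathbb C^n$ to a variety determined by the design. In one variable, the ratio of $\pi^2$ to a logarithm is familiar from bounds for Cauchy matrices (Beckermann and Townsend, 2017). Our decomposition by chains of subspaces is modelled on the description of the Bergman fan of a matroid by Ardila and Klivans (2006).

Section 2 describes the sampler and the estimators. Section 3 states the two theorems, Section 4 evaluates the constant for common designs, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

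## 2. The Pólya-Gamma Sampler and the Method of Chakraborty and Khare (2019)

Let $y_1,\dots,y_n$ be independent binary responses with log odds $u_i^T\beta$, where $\beta\in\mathbb R^p$. We assume that the matrix $U$ with rows $u_i^T$ has rank $p$. Zero rows do not affect the chain and are discarded. The prior is proportional to $\exp\{-\frac12(\beta-\beta_*)^TQ(\beta-\beta_*)\}$, with $Q$ positive semidefinite. It is proper when $Q$ is invertible and flat when $Q=0$. **Throughout, the posterior $\Pi$ is assumed to be proper.**

Let $g$ be the PG$(1,0)$ density, characterized by $\int_0^\infty e^{-xv^2/2}g(x)\,dx=1/\cosh(v/2)$. Put $\mu=U^T(y-\frac12\mathbf 1)+Q\beta_*$ and
$$\gamma(\beta)=e^{\mu^T\beta-\beta^TQ\beta/2},\qquad \chi(\beta)=\prod_i\cosh(u_i^T\beta/2),\qquad M(w)=Q+\sum_i w_iu_iu_i^T .$$
We write $\pi(\cdot)$ for posterior densities and suppress $y$. The augmented posterior on $\mathbb R^p\times\mathbb R_+^n$ is
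$$\pi(\beta,w)\propto\gamma(\beta)\prod_i e^{-w_i(u_i^T\beta)^2/2}g(w_i),\tag{1}$$
with marginal $\pi(\beta)\propto\gamma(\beta)/\chi(\beta)$. The sampler draws $w$ given $\beta$, and then draws $\beta$ from $\mathrm N(M(w)^{-1}\mu,M(w)^{-1})$. Its transition density is
$$k(\beta,\beta')=\int\pi(\beta'\mid w)\,\pi(w\mid\beta)\,dw .$$

**Lemma 2.1.** *Let $\varphi(\beta)=|\beta|+\beta^TQ\beta$. There are $c,C>0$ such that $k(\beta,\beta)\le Ce^{-c\varphi(\beta)}$ for all $\beta$. In particular, $K$ is trace class.*

Set $h(\beta,\beta')=k(\beta,\beta')/\pi(\beta')$, and let $\beta_0,\dots,\beta_{m-1}$ be a run of the chain. The *random matrix approximation* (RMA) uses the symmetric matrix with zero diagonal and off-diagonal entries $h(\beta_j,\beta_{j'})/m$.

Because $k$ is intractable, Chakraborty and Khare introduced a Monte Carlo version (MCRMA). Given the run, draw independent $w_l^{(j)}\sim\pi(\cdot\mid\beta_j)$ for $l=1,\dots,N$. The matrix is again symmetric with zero diagonal, and its entries above the diagonal are
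$$\frac1{mN}\sum_{l=1}^N\frac{\pi(\beta_{j'}\mid w_l^{(j)})}{\pi(\beta_{j'})},\qquad j<j'.\tag{2}$$
We regard RMA as the case $N=\infty$, and write $\hat\lambda_0\ge\dots\ge\hat\lambda_{m-1}$ for the eigenvalues of either matrix.

## 3. A Weyl Law for the Pólya-Gamma Sampler

### 3.1. Decay of the Eigenvalues

A *flag* of the design is a chain of subspaces
$$V:\quad\{0\}=V_0\subset V_1\subset\dots\subset V_p=\mathbb R^p,\qquad\dim V_j=j,$$
each spanned by some of the $u_i$. Let $\mathfrak F$ be the finite set of flags, and let $d(V)$ be the least $j$ for which $V_j$ contains the range of $Q$. Let $G$ be the finite group of linear maps of $\mathbb R^p$ that preserve every function $(u_i^T\beta)^2$. Define
$$A=\frac{2^p}{|G|\,(p!)^2}\sum_{V\in\mathfrak F}\ \sum_{j=d(V)}^p\binom pj .\tag{3}$$

**Theorem 3.1.** *Let $\mathcal N(L)=\#\{r:\lambda_r>e^{-L}\}$. As $L\to\infty$,*
$$\mathcal N(L)\sim A\Big(\frac{L\log L}{\pi^2}\Big)^p .\tag{4}$$
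*Equivalently, $-\log\lambda_r\sim p\pi^2(r/A)^{1/p}/\log r$ as $r\to\infty$.*

**Remark 3.1.** For a proper prior $d(V)=p$, so $A=2^p|\mathfrak F|/\{|G|(p!)^2\}$. For the flat prior $d(V)=0$, and the constant is $2^p$ times larger. An element of $G$ is determined by the set $I$ of linear predictors whose sign it reverses. A set $I$ occurs exactly when the ranks of the rows in $I$ and in its complement add up to $p$. In both cases, therefore, $A$ depends only on the matroid of the rows.

**Remark 3.2.** For a proper prior the rank assumption is harmless. If $U$ has rank $p'$ with $0<p'<p$, factor $U=U_1P$, where $U_1$ has $p'$ columns. The model with design $U_1$ and parameter $P\beta$ has the same latent chain, and hence the same nonzero eigenvalues. Theorem 3.1 then holds with $U_1$ and $p'$.

**Remark 3.3.** The proof explains the form of (4). At accuracy $e^{-L}$, only the region $\varphi(\beta)=O(L)$ matters. In logarithmic coordinates this region has volume of order $(\log L)^p$. On most of it, the linear predictors fall into $p$ groups of very different sizes, and these groups form a flag. Each unit of volume contributes order $L^p$ eigenvalues. Points related by $G$ are counted once, because they give the same law to $w$.

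### 3.2. How Many Eigenvalues Can Be Estimated

**Theorem 3.2.** *Suppose that the prior is proper, that $\beta_0$ has a Lebesgue density, and that $\log N/\log m\to\alpha\in(0,\infty]$. Put*
$$\alpha_*=\min(1,\alpha/2),\qquad r_m=A\Big(\frac{\alpha_*\log m\,\log\log m}{\pi^2}\Big)^p .$$
*For every $\varepsilon\in(0,1)$ the following hold as $m\to\infty$.*

*(i) $\max_{r\le(1-\varepsilon)r_m}|\hat\lambda_r/\lambda_r-1|\to0$ in probability.*

*(ii) If $N/m^2\to\infty$, and in particular for RMA, then with probability tending to one $\hat\lambda_r<0$ for all $(1+\varepsilon)r_m\le r<m$.*

*(iii) If $\alpha<2$, there is $\delta>0$ such that $\min_{(1+\varepsilon)r_m\le r\le m^\delta}\hat\lambda_r/\lambda_r\to\infty$ in probability.*

**Remark 3.4.** When the normalizing constant of $\Pi$ is unknown, MCRMA reports $\hat\lambda_r/\hat\lambda_0$. Since $\hat\lambda_0\to1$ in probability, the theorem applies to these ratios as well.

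**Remark 3.5.** Relative error bounds for kernel matrices of independent samples are well studied; see, for example, Araya Valdivia (2018) and Barzilai and Shamir (2024). Our proof of (i) uses the regularized covariance normalization that is standard in that literature. Theorem 3.1 is what converts the noise level of the matrix into a sharp index.

## 4. Illustrations

### 4.1. Toy Example: One Coefficient

For $p=1$ there is one flag and $|G|=2$. Whatever the data,
$$-\log\lambda_r\sim\frac{\pi^2r}{\log r}\quad\text{(proper prior)},\qquad -\log\lambda_r\sim\frac{\pi^2r}{2\log r}\quad\text{(flat prior)}.$$
The decay is thus slower than geometric. By comparison, the normal-normal test case of Chakraborty and Khare has $\lambda_r=2^{-r}$.

### 4.2. Application: Common Designs

Take a proper prior. The table gives (3) for three families of designs.

| Design | Flags | Order of $G$ | $A$ |
|---|---|---|---|
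| One-way layout with $p$ groups | $p!$ | $2^p$ | $1/p!$ |
| Intercept and one covariate taking $\nu\ge3$ distinct values | $\nu$ | $2$ | $\nu/2$ |
| $n>p$ rows, any $p$ of them independent | $\dfrac{n!}{(n-p+1)!}$ | $2$ | $\dfrac{2^{p-1}\,n!}{(p!)^2(n-p+1)!}$ |

In the last case a flag is an ordered choice of $p-1$ rows. Also $G=\{\pm I\}$, because two complementary proper subspaces contain at most $p$ rows between them.

In simple logistic regression, then, the tail of the spectrum determines the number of distinct covariate values. It carries no leading order information about the values themselves or how often they are repeated.

### 4.3. Application: The Monte Carlo Sample Size

For the PG sampler Chakraborty and Khare take $N$ slightly larger than $m$. When $N=m^{1+o(1)}$, Theorem 3.2 shows that MCRMA resolves asymptotically a fraction $2^{-p}$ of the eigenvalues that RMA resolves. Taking $N=m^2$ closes this gap, and higher powers of $m$ bring no gain at leading order.

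## 5. Discussion

The small eigenvalues of the PG sampler are governed by the linear dependencies in the design, together with the directions in which the prior is flat. Under a proper prior, the same quantities determine how much of the spectrum the random matrix methods recover.

These are asymptotic statements for a fixed data set. We have no remainder estimate in (4), and we expect the convergence to be slow, so $r_m$ should not be used as a numerical cutoff at moderate $m$. Theorem 3.1 also says nothing about the spectral gap. It would be interesting to find the next term in (4), where the scale of the prior should appear, and to extend Theorem 3.2 to improper priors.

# Appendix

The positive constants $c,C$ may change from line to line. They may depend on the model and on parameters already fixed, but not on the large parameters $\ell$ and $m$. For $w\in\mathbb R_+^n$ we write $|w|=\sum_i w_i$. Two auxiliary propositions are proved in Section C.

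## A. Proofs for Section 2

The density $g$ is positive and continuous on $(0,\infty)$, and (Biane, Pitman and Yor, 2001; Polson, Scott and Windle, 2013)
$$g(x)=\sum_{l\ge0}(-1)^l\frac{2l+1}{\sqrt{2\pi x^3}}e^{-(2l+1)^2/(8x)}=2\pi\sum_{l\ge0}(-1)^l(2l+1)e^{-(2l+1)^2\pi^2x/2}.$$
The leading terms of these series dominate at $0$ and at $\infty$ respectively. Hence
$$c\,e^{-\pi^2x/2-1/(8x)}\le g(x)\le Ce^{-\pi^2x/2}.\tag{A1}$$
An increasing and a decreasing function of a random variable have nonpositive covariance. So for $t\ge0$ and all real $v$,
$$\int_0^\infty(1+x)^te^{-xv^2/2}g(x)\,dx\le \frac{C_t}{\cosh(v/2)}.\tag{A2}$$
We also use $\det M(w)\le C(1+|w|)^p\le C\prod_i(1+w_i)^p$.

**Proof of Lemma 2.1.** The posterior density is comparable to $e^{-\Psi}$, where
$$\Psi(\beta)=\tfrac12\beta^TQ\beta-\mu^T\beta+\tfrac12\|U\beta\|_1 .$$
Since $\Psi$ is convex and $e^{-\Psi}$ is integrable, $\Psi(\beta)\ge c|\beta|-C$.

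Fix $\theta\in(0,\frac12]$, and put $\rho=2\theta-\theta^2$ and $\xi=\beta-M^{-1}\mu$. Expanding $(\xi-\theta\beta)^TM(\xi-\theta\beta)\ge0$ gives
$$\xi^TM\xi\ge\rho\,\beta^TM\beta-2\theta\mu^T\beta .$$
Insert this in the normal density $\pi(\beta\mid w)$ and integrate against $\pi(w\mid\beta)$. By (A2),
$$k(\beta,\beta)\le Ce^{\theta\mu^T\beta-\rho\beta^TQ\beta/2}\prod_i\frac{\cosh(u_i^T\beta/2)}{\cosh(\sqrt{1+\rho}\;u_i^T\beta/2)} .$$
Now $\sqrt{1+\rho}\ge1+\theta-\theta^2$ and $\rho\ge3\theta/2$. Therefore
$$k(\beta,\beta)\le C\exp\Big\{-\theta\Psi(\beta)-\frac\theta4\beta^TQ\beta+\frac{\theta^2}2\|U\beta\|_1\Big\}.$$
A sufficiently small $\theta$ gives the stated bound.

Let $T:L^2(\mathbb R_+^n)\to L^2(\mathbb R^p)$ have kernel $T(\beta,w)=\pi(\beta,w)/\sqrt{\pi(\beta)\pi(w)}$. Multiplication by $\sqrt{\pi(\beta)}$ makes $K$ unitarily equivalent to $TT^*$, and
$$\int T(\beta,w)^2\,dw=k(\beta,\beta).\tag{A3}$$
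Thus $T$ is Hilbert–Schmidt and $K$ is trace class. $\square$

## B. Proofs for Section 3

### Proof of Theorem 3.1

We use complex scalars, which does not change singular values. Put $\ell=L/2$ and $\ell_0=\ell/\log\ell$. Then $\mathcal N(L)$ is the number of singular values of $T$ exceeding $e^{-\ell}$.

#### Step 1: $T$ is a weighted Laplace transform

By (1), $Tv=af_v$, where
$$f_v(\beta)=\int e^{-\sum_iw_i(u_i^T\beta)^2/2}\,b(w)v(w)\,dw,\qquad a^2=\gamma\chi,\qquad b(w)^2=\frac{\prod_ig(w_i)}{Z(w)},$$
and $Z(w)=(2\pi)^{p/2}(\det M)^{-1/2}\exp(\frac12\mu^TM^{-1}\mu)$.

We have $1/Z(w)\le C(1+|w|)^{p/2}$. If $\omega\in(0,1]$ and $\min_iw_i\ge\omega$, then $M\succeq c\omega I$, so $Z(w)\le e^{C/\omega}$. With (A1) this gives
$$|\log a|\le C\varphi,\qquad b(w)\le Ce^{-2|w|},\qquad b(w)\ge e^{-C/\omega-4|w|}\ \text{ if }\min_iw_i\ge\omega.\tag{A4}$$
By Cauchy–Schwarz, $f_v$ is holomorphic and satisfies $|f_v|\le C\|v\|$ on
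$$\mathcal D=\{\beta\in\mathbb C^p:\operatorname{Re}[(u_i^T\beta)^2]>-1\text{ for all }i\}.$$
It is also $G$-invariant.

#### Step 2: coordinates attached to a flag

For each flag $V$, fix rows $u_{i_j}\in V_j\setminus V_{j-1}$ for $j=1,\dots,p$. Let $e_1,\dots,e_p$ be the dual basis, and define the entire map
$$\beta_V(s)=4\sum_j\sinh(s_j)\,e_j .$$
It restricts to a diffeomorphism of $\mathbb R^p$ whose absolute Jacobian lies between $c$ and $C(1+|\beta_V(s)|)^p$.

For $\sigma\in\{\pm1\}^p$ write $\sigma s=(\sigma_js_j)_j$. An element of $G$ multiplies each $u_{i_j}^T\beta$ by a sign. In these coordinates, therefore, $G$ is a subgroup $G_V$ of $\{\pm1\}^p$.

Write $d=d(V)$, and use the conventions $s_0=t_0=0$. Call $s\in\mathbb R^p$ *$\Delta$-separated* if $|s_j|\ge|s_{j-1}|+\Delta$ for $j=1,\dots,p$. Define
$$P_V=\{t:0<t_1<\dots<t_p<1,\ t_d<\tfrac12\}.$$
The binomial formula for uniform order statistics gives $\operatorname{vol}P_V=\frac{2^{-p}}{p!}\sum_{j\ge d}\binom pj$. So (4) is equivalent to
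$$\mathcal N(2\ell)\sim\frac{2^p}{|G|}\Big(\sum_V\operatorname{vol}P_V\Big)(\log\ell)^p\,\frac{(4\ell/\pi^2)^p}{p!}.\tag{A5}$$

#### Step 3: the upper bound

We impose linear conditions on $v$ that force $\|Tv\|\le e^{-\ell}\|v\|$. By the min-max principle, their number bounds $\mathcal N(2\ell)$.

By (A3) and Lemma 2.1, there is $C_1$ such that for large $\ell$,
$$\int_{\varphi>C_1\ell}|Tv|^2\le e^{-3\ell}\|v\|^2 .$$
The remaining region is covered by the sets $\beta_V(E_V)$ of Proposition C.2(a). In each coordinate system, $a^2$ times the Jacobian is at most $Ce^{C\varphi}$.

Fix $\varepsilon>0$, $\theta\in(0,\pi/4)$, $R>1$ and $D=\sqrt R$. Take $\tau$ from Proposition C.1 and $\Delta$ from Proposition C.2(b). Call a cube $B$ of the grid $R\mathbb Z^p$ *good* for $V$ if:

- every point within sup-distance $D$ of $B$ is $\Delta$-separated, and
- $\max(|s_p|,2|s_d|)\le\log\ell_0$ on $B$.

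*Good cubes.* On a good cube $(|s_j|/\log\ell)_j\in P_V$, so there are at most $2^p\operatorname{vol}(P_V)(\log\ell/R)^p$ of them. Proposition C.2(b) shows that $\varphi\le C\ell_0$ on $\beta_V(B)$. It also shows that $f_v\circ\beta_V$ is holomorphic and bounded by $C\|v\|$ on the neighbourhood $B^+$ of Proposition C.1. By that proposition,
$$(1+o(1))\frac{((1+\varepsilon)\ell/\tau)^p}{p!}$$
conditions ensure $\int_B|f_v\circ\beta_V|^2\le Ce^{-2(1+\varepsilon)\ell}\|v\|^2$. The cube then contributes at most $e^{-2(1+\varepsilon)\ell+o(\ell)}\|v\|^2$ to $\|Tv\|^2$.

The group $G_V$ permutes the good cubes freely and preserves $f_v\circ\beta_V$. Conditions are therefore needed for only one cube in each orbit, and each orbit has size $|G|$.

*The remaining points.* Suppose that $s\in E_V$, that $\varphi(\beta_V(s))\le C_1\ell$, and that $s$ lies in no good cube. Then $|s|_\infty\le\log\ell+C$, and there are two cases.

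- If $s$ is not $(\Delta+2R+2D)$-separated, Proposition C.2(a) places it within bounded distance of a hyperplane $s_j=\pm s_{j-1}$, $1\le j\le p$.
- Otherwise its cube fails the second requirement. Proposition C.2(b) then gives $\log\ell_0-2R\le\max(|s_p|,2|s_d|)\le\log\ell+C$.

These points thus lie in a bounded number of slabs of width $O(\log\log\ell)$. With $\delta$ from Proposition C.2(a), cover them by $O((\log\ell)^{p-1}\log\log\ell)$ cubes of side $\delta/4$, each meeting $E_V$.

Apply Proposition C.1 to these cubes with $(R,D,\theta)$ replaced by $(\delta/4,\delta/4,\delta/8)$. Their complex neighbourhoods are mapped into $\mathcal D$. The weight at the points in question is at most $e^{C\ell}$, so $O(\ell^p)$ conditions per cube reduce its contribution to $e^{-3\ell}\|v\|^2$. Altogether this takes $o((\ell\log\ell)^p)$ conditions.

There are only $O((\log\ell)^p)$ cubes in all. Hence the contributions sum to at most $e^{-2\ell}\|v\|^2$ for large $\ell$, and
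$$\limsup_{\ell\to\infty}\frac{\mathcal N(2\ell)}{(\ell\log\ell)^p}\le\frac{2^p}{|G|\,p!}\Big(\frac{1+\varepsilon}{R\tau}\Big)^p\sum_V\operatorname{vol}P_V .$$
As $R\to\infty$, $R\tau\to\pi\theta$. Letting $\theta\uparrow\pi/4$ and $\varepsilon\downarrow0$ gives the upper bound in (A5).

#### Step 4: producing functions in the range of $T$

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. We use the Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III). It states that a holomorphic function on $\mathbb H^n$ whose $L^2$ norms on the sets $x+i\mathbb R^n$ are at most $1$ is the Laplace transform of some $\psi\in L^2(\mathbb R_+^n)$ with $\|\psi\|\le(2\pi)^{-n/2}$.

If $F$ is bounded and holomorphic on $\mathbb H^n$, it follows that $F(z)/\prod_i(1+z_i)$ is the Laplace transform of some $\psi$ with $\|\psi\|\le C\|F\|_\infty$. Put $\omega=1/\ell_0$ and
$$v_F(\omega\mathbf 1+x)=\frac{e^{-4|x|}\psi(x)}{b(\omega\mathbf 1+x)}\quad(x\in\mathbb R_+^n),$$
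with $v_F=0$ elsewhere. The map $F\mapsto v_F$ is linear. Writing $z_i(\beta)=4+(u_i^T\beta)^2/2$, we have
$$Tv_F(\beta)=a(\beta)\,e^{-\omega|U\beta|^2/2}\,\frac{F(z(\beta))}{\prod_i(1+z_i(\beta))}.$$
Therefore (A4) gives
$$\|v_F\|\le e^{C\ell_0}\|F\|_\infty,\qquad \|Tv_F\|^2\ge e^{-C\ell_0}\int_{\varphi\le\ell_0}|F(z(\beta))|^2d\beta .\tag{A6}$$

We also need one function that separates the sign patterns not identified by $G$. Let $q(\beta)=\sum_ic_iz_i(\beta)$. Suppose $\sigma$ and $\sigma'$ lie in different cosets of $G_V$. Then $z_i(\beta_V(\sigma s))\not\equiv z_i(\beta_V(\sigma's))$ for some $i$. Hence
$$q(\beta_V(\sigma s))-q(\beta_V(\sigma's))\tag{A7}$$
is a nonzero quadratic form in $(\sinh s_j)_j$, unless $(c_i)$ lies in a certain proper subspace. Fix positive $c_i$ outside all of these finitely many subspaces. Put $\rho(z)=(1+\sum_ic_iz_i)^{-1}$, so that $|\rho|\le1$ on $\mathbb H^n$.

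#### Step 5: the lower bound

Fix $\varepsilon\in(0,\frac12)$ and put $\kappa=2^p/|G|$. Choose a finite union of closed boxes $P_V'\subset P_V$ of volume at least $(1-\varepsilon)\operatorname{vol}P_V$, on which the sums $t_j+t_{j'}$, $1\le j\le j'\le p$, are pairwise distinct. Let $\mathcal B_V$ be the set of unit lattice cubes contained in $(\log\ell)P'_V$. For large $\ell$,
$$|\mathcal B_V|\ge(1-2\varepsilon)\operatorname{vol}(P_V)(\log\ell)^p .$$
Points of these cubes are $(c\log\ell)$-separated. For large $\ell$ the following three statements hold.

**(a)** Each set $\beta_V(\sigma B)$, $B\in\mathcal B_V$, lies in $\{\varphi\le\ell_0\}$. Indeed, Proposition C.2(b) gives $\varphi\le C\ell^{1-c}$ there.

**(b)** The sets $\beta_V(\sigma\operatorname{int}B)$ are disjoint as $(V,B,\sigma)$ varies. For fixed $V$ this follows from injectivity. To compare flags, say that $u_i$ has *level* $l$ if $u_i\in V_l\setminus V_{l-1}$. By (A12) below, on $\beta_V(\sigma B)$ the ratio $|u_{i'}^T\beta|/|u_i^T\beta|$ is at least $c\ell^{c}$ when $u_{i'}$ has higher level than $u_i$, and at most $C$ otherwise. The point $\beta$ therefore determines the levels, and hence the flag.

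**(c)** For $s\in B\in\mathcal B_V$ and all $x\in\mathbb C^\kappa$,
$$\sum_\sigma\Big|\sum_{e=0}^{\kappa-1}\rho\big(z(\beta_V(\sigma s))\big)^e\,x_e\Big|^2\ge\ell^{-C}|x|^2 .$$
To see this, note that any two of the monomials $\sinh s_j\sinh s_{j'}$ differ by a factor of at least $c\ell^{c}$. One monomial therefore dominates (A7), which has absolute value at least $1$. Since $q\le C\ell^2$, the values of $\rho$ at $\kappa$ coset representatives are $c\ell^{-4}$-separated points of $(0,1)$. Their Vandermonde matrix has an inverse of norm at most $\ell^C$.

*The test functions.* Fix $\eta\in C_c^\infty((0,1)^p)$ equal to $1$ on a cube of side $1-\varepsilon$. Write $\eta(s)=\int\hat\eta(\xi)e^{i\xi\cdot s}d\xi$, and let $\eta_\ell$ be the same integral restricted to $\|\xi\|_1\le\sqrt\ell$. Then $\eta_\ell$ is entire and $|\eta_\ell(s)|\le Ce^{\sqrt\ell\,|\operatorname{Im}s|_\infty}$. Since $\hat\eta$ is a Schwartz function, $\sup_{\mathbb R^p}|\eta_\ell-\eta|$ decays faster than every power of $\ell$. Let
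$$\Xi=\Big\{\xi\in\frac{2\pi}{1-\varepsilon}\mathbb Z^p:\ \frac\pi4\|\xi\|_1\le(1-\varepsilon)\ell\Big\},\qquad |\Xi|\sim(1-\varepsilon)^{2p}\,\frac{(4\ell/\pi^2)^p}{p!}.$$
For $B=\nu+[0,1]^p\in\mathcal B_V$ and $\xi\in\Xi$, define
$$\Theta_{B,\xi}(s)=\sum_{\sigma\in\{\pm1\}^p}\eta_\ell(\sigma s-\nu)\,e^{i\xi\cdot\sigma s}.$$
This function is even in each variable. On $|\operatorname{Im}s|_\infty<\pi/4$ it is bounded by $e^{(1-\varepsilon)\ell+o(\ell)}$.

The map $s\mapsto4\cosh2s$ sends the strip $|\operatorname{Im}s|<\pi/4$ onto $\mathbb H$ and identifies only $s$ with $-s$. Hence
$$\Theta_{B,\xi}(s)=\widetilde\Theta_{B,\xi}(4\cosh2s_1,\dots,4\cosh2s_p)$$
for a holomorphic function $\widetilde\Theta_{B,\xi}$ on $\mathbb H^p$ with the same bound. Note that $z_{i_j}(\beta_V(s))=4\cosh2s_j$, where $i_1,\dots,i_p$ are the indices attached to $V$.

For a unit vector $x=(x_{V,B,\xi,e})$, put
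$$F(z)=\sum_V\sum_{B\in\mathcal B_V}\sum_{\xi\in\Xi}\sum_{e=0}^{\kappa-1}x_{V,B,\xi,e}\,\rho(z)^e\,\widetilde\Theta_{B,\xi}(z_{i_1},\dots,z_{i_p}).$$
The number of terms is at most $\ell^C$, so $\|F\|_\infty\le e^{(1-\varepsilon)\ell+o(\ell)}$.

*Their size at real points.* Let $F^0(\beta)$ be the function obtained from $F(z(\beta))$, $\beta\in\mathbb R^p$, on replacing $\eta_\ell$ by $\eta$. The two differ by less than any power of $1/\ell$, uniformly in $\beta$ and $x$. Let $B'\subset B$ be the subcube of side $1-\varepsilon$ on which $\eta(\cdot-\nu)=1$. By (b), for $s\in B'$,
$$F^0(\beta_V(\sigma s))=\sum_e\rho\big(z(\beta_V(\sigma s))\big)^e\sum_\xi x_{V,B,\xi,e}\,e^{i\xi\cdot s}.$$
Apply (c) and integrate over $B'$, where the exponentials are orthogonal. Then sum over $V$ and $B$, using (a), (b) and the lower bound on the Jacobian. This gives
$$\int_{\varphi\le\ell_0}|F^0|^2\ge\ell^{-C}.$$
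The region has volume $O(\ell^p)$, so the same bound holds for $F(z(\beta))$ with a larger $C$.

By (A6), uniformly in $x$,
$$\|Tv_F\|\ge e^{-o(\ell)},\qquad\|v_F\|\le e^{(1-\varepsilon)\ell+o(\ell)}.$$
For large $\ell$ the linear map $x\mapsto v_F$ is therefore injective, and $\|Tv\|>e^{-\ell}\|v\|$ for every nonzero $v$ in its range. Thus
$$\mathcal N(2\ell)\ge\kappa\,|\Xi|\sum_V|\mathcal B_V| .$$
Letting $\varepsilon\downarrow0$ gives the lower bound in (A5).

This proves (4). Inverting it gives the formula for $\lambda_r$, because $\log\mathcal N(L)\sim p\log L$. $\square$

### Proof of Theorem 3.2

The law of $\beta_0$ is absolutely continuous with respect to $\Pi$. Events whose probabilities vanish for the stationary chain therefore have vanishing probabilities for the given chain, and we may assume stationarity.

Since $k>0$ and $K$ is compact, $\lambda_1<1$. So for Hilbert space valued $f$ and constants $|c_j|\le1$,
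$$\mathrm E\Big\|\frac1m\sum_{j<m}c_j\{f(\beta_j)-\Pi f\}\Big\|^2\le\frac{2\,\Pi\|f\|^2}{(1-\lambda_1)m}.\tag{A8}$$

Let $\Phi_\beta(w)=\pi(\beta\mid w)/\pi(\beta)$, regarded as an element of $L^2(\pi(w)dw)$. Then
$$h(\beta,\beta')=\langle\Phi_\beta,\Phi_{\beta'}\rangle=\mathrm E[\Phi_{\beta'}(w)\mid\beta],\qquad h(\beta,\beta)\ge\langle\Phi_\beta,1\rangle^2=1 .$$
We have $\Phi_\beta(w)\le C\chi(\beta)/Z(w)$. By (A2), each moment of $|w|$ given $\beta$ is bounded in $\beta$. Using the symmetry of $h$, we obtain
$$\Phi_\beta(w)\le C(1+|w|)^{p/2}e^{C|\beta|},\qquad h(\beta,\beta')\le Ce^{C\min(|\beta|,|\beta'|)}.\tag{A9}$$
As the prior is proper, $e^{C|\beta|}$ is $\Pi$-integrable for every $C$. In particular $h(\beta,\beta)$ has moments of all orders.

Write the matrix (2) as $H-H^{\rm d}+E$. Here $H=(h(\beta_j,\beta_{j'})/m)$ is positive semidefinite, $H^{\rm d}$ is its diagonal, and $E$ is the Monte Carlo error, which vanishes for RMA. By (A9), for every $t<1$,
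$$H^{\rm d}\succeq I/m,\qquad\|H^{\rm d}\|=o_P(m^{-t}),\qquad\mathrm E\|E\|_{\rm HS}^2\le C/N .\tag{A10}$$
The nonzero eigenvalues of $H$ are those of $\hat\Lambda=m^{-1}\sum_j\Phi_{\beta_j}\otimes\Phi_{\beta_j}$. Those of $K$ are those of $\Lambda=\mathrm E\hat\Lambda$. Finally, Theorem 3.1 gives $\sum_r\lambda_r^\eta<\infty$ for every $\eta>0$, and
$$\mathcal N(t\log m)/r_m\to(t/\alpha_*)^p\qquad(t>0).\tag{A11}$$

#### (i): accuracy below the threshold

By (A11), choose $t<\alpha_*$ so that eventually $\lambda_r>\tau:=m^{-t}$ for all $r\le(1-\varepsilon)r_m$. Put $X=\|(\Lambda+\tau)^{-1/2}\Phi_{\beta_0}\|^2$. For $\eta\in(0,1)$,
$$X\le h(\beta_0,\beta_0)/\tau,\qquad \mathrm EX=\sum_r\frac{\lambda_r}{\lambda_r+\tau}\le C\tau^{-\eta}.$$
Hölder's inequality gives
$$\mathrm EX^2\le(\mathrm EX)^{1-\eta}\big(\mathrm EX^{(1+\eta)/\eta}\big)^\eta\le C\tau^{-1-2\eta},$$
which is $o(m)$ for small $\eta$. Applying (A8) in the space of Hilbert–Schmidt operators, we get
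$$\delta_m:=\|(\Lambda+\tau)^{-1/2}(\hat\Lambda-\Lambda)(\Lambda+\tau)^{-1/2}\|=o_P(1).$$
Thus $\pm(\hat\Lambda-\Lambda)\preceq\delta_m(\Lambda+\tau)$, and the min-max principle gives $|\lambda_r(H)-\lambda_r|\le\delta_m(\lambda_r+\tau)$. By (A10), $\|H^{\rm d}\|+\|E\|=o_P(\tau)$. Weyl's inequality now proves (i).

#### (ii): negative estimates above the threshold

Here $\alpha_*=1$. Choose $t>1$ so that eventually $r:=\mathcal N(t\log m)\le(1+\varepsilon)r_m$. Let $P$ project onto the orthogonal complement of the first $r$ eigenvectors of $\Lambda$. Then $\lambda_r(H)\le\operatorname{tr}P\hat\Lambda P$. For small $\eta$,
$$\mathrm E\operatorname{tr}P\hat\Lambda P=\sum_{j\ge r}\lambda_j\le m^{-t(1-\eta)}\sum_j\lambda_j^\eta=o(1/m).$$
By (A10), $\hat\lambda_r\le\lambda_r(H)-1/m+\|E\|=-(1-o_P(1))/m$, which proves (ii).

#### (iii): Monte Carlo noise above the threshold

Choose $t\in(\alpha/2,1)$ so that eventually $\lambda_r\le m^{-t}$ for all $r\ge(1+\varepsilon)r_m$. Take $0<\delta<1/9$ with $\alpha/2+4\delta<t$, and let $J=\lfloor m^\delta\rfloor+1$.

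We show that, with probability tending to one, $\tilde E=\sqrt N E$ has $J$ eigenvalues that are at least $cJ^{-4}$. This suffices, since $H\succeq0$ then gives
$$\hat\lambda_{J-1}\ge cJ^{-4}N^{-1/2}-\|H^{\rm d}\|,$$
and $m^t$ times the right side tends to infinity in probability.

Write $\tilde E=W+W^T$ with $W$ strictly upper triangular. Given the run, the rows of $W$ are independent and centred. Choose $J$ disjoint blocks of $2\lfloor m/(2J)\rfloor$ consecutive indices. Let $\sigma_a$ equal $1$ on the first half of block $a$, $-1$ on its second half, and $0$ elsewhere. Then $S_a(j)=m^{-1}\sum_{j'>j}\sigma_a(j')$ vanishes off block $a$, and $m^{-1}\sum_jS_a(j)^2\ge cJ^{-3}$.

Let $\phi$ be the indicator of $\{|\beta|\le1\}$ and put $\psi(w)=\mathrm E[\phi(\beta)\mid w]$. This function is continuous and less than $1$, and it tends to $1$ as $\min_iw_i\to\infty$. So $\operatorname{var}(\psi(w)\mid\beta)>0$ for every $\beta$. Define
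$$\zeta_j=\frac1{\sqrt N}\sum_l\big\{\psi(w_l^{(j)})-\mathrm E[\psi(w)\mid\beta_j]\big\},\qquad x^a_j=\frac{\sigma_a(j)\phi(\beta_j)}{\sqrt m},\qquad \tilde x^a_j=\frac{S_a(j)\zeta_j}{\sqrt m}.$$
Then $\mathrm E|\tilde x^a|^2\ge cJ^{-3}$. We claim that each of
$$\mathrm E|W^Tx^a|^2,\qquad \mathrm E\langle x^a,\tilde x^a\rangle^2,\qquad\operatorname{var}|\tilde x^a|^2,\qquad\mathrm E|Wx^a-\tilde x^a|^2$$
is at most $C/m$, uniformly in $a$.

The first two bounds follow by adding conditional variances, using $\mathrm EW_{jj'}^2\le C/m^2$. For the third, the $\zeta_j$ have bounded conditional fourth moments. This controls the conditional variance of $|\tilde x^a|^2$, and (A8) controls the variance of its conditional mean.

For the fourth, put
$$R_j(w)=\frac1m\sum_{j'>j}\sigma_a(j')\{\Phi_{\beta_{j'}}(w)\phi(\beta_{j'})-\psi(w)\}.$$
The $j$th coordinate of $Wx^a-\tilde x^a$ is $(mN)^{-1/2}$ times the conditionally centred sum of the $R_j(w_l^{(j)})$. Its second moment is thus at most $m^{-1}\mathrm ER_j(w_1^{(j)})^2$.

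For fixed $w$, each summand of $R_j(w)$ has mean zero under $\Pi$. Given $\beta_j$ and $w_1^{(j)}$, the path $(\beta_{j'})_{j'>j}$ has density $h(\beta_j,\beta_{j+1})\le Ce^{C|\beta_j|}$ with respect to its stationary law. Hence (A8) and (A9) give
$$\mathrm ER_j(w_1^{(j)})^2\le\frac Cm\,\mathrm E\big[e^{C|\beta_j|}(1+|w_1^{(j)}|)^p\big]\le\frac Cm .$$
Summing over $j$ proves the claim.

Vectors belonging to different blocks have disjoint supports, and $\sqrt{J/m}=o(J^{-4})$. Sum the four bounds over $a$ and apply Markov's inequality. Uniformly over $x=\sum_ac_ax^a$ with $\sum_ac_a^2=1$, we obtain
$$|x|\le1,\qquad x^T\tilde Ex=o_P(J^{-4}),\qquad|\tilde Ex|^2\ge(c-o_P(1))J^{-3}.$$
By (A10), $\|\tilde E\|\le J$ with probability tending to one. On that event the vector $x'=x+\tilde Ex/J$ satisfies $|x'|\le2$ and
$$x'^T\tilde Ex'\ge x^T\tilde Ex+|\tilde Ex|^2/J\ge(c-o_P(1))J^{-4}.$$
With probability tending to one, the linear map $(c_a)\mapsto x'$ is therefore injective, and the Rayleigh quotient of $\tilde E$ is at least $cJ^{-4}$ on its $J$-dimensional range. This proves (iii). $\square$

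## C. Auxiliary Results Used in this Appendix

The proof of the first proposition uses the Gaussian multiplier device from sampling theory (see Schmeisser and Stenger, 2007).

**Proposition C.1.** *Let $R>0$, $0<\theta<D$ and $\tau=\pi\theta(1-\theta^2/D^2)/(R+2D)$. For an axis-parallel cube $B\subset\mathbb R^p$ of side $R$, put*
$$B^+=\{s\in\mathbb C^p:\operatorname{dist}_\infty(\operatorname{Re}s,B)<D,\ |\operatorname{Im}s|_\infty<\theta\}.$$
*Let $\mathcal A$ be the Hilbert space of square integrable holomorphic functions on $B^+$. As $\ell\to\infty$, there is a subspace of $\mathcal A$ of codimension at most $(1+o(1))(\ell/\tau)^p/p!$ on which $\|f\|_{L^2(B)}\le e^{-\ell}\|f\|_{\mathcal A}$. The bound does not depend on the position of $B$.*

*Proof.* First let $p=1$. Fix $0<\theta'<\theta<D'<D''<D$. For a large integer $r$ put $\nu=r/(R+2D)$. Choose $x_1$ to the left of $B$ and $x_2$ to its right, at distances in $[D',D'']$, with $\nu x_1,\nu x_2\in\mathbb Z+\frac12$. On the rectangle $[x_1,x_2]+i[-\theta',\theta']$, the mean value inequality gives $|f|\le C\|f\|_{\mathcal A}$.

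Require $f$ to vanish on $[x_1,x_2]\cap\nu^{-1}\mathbb Z$. These are at most $r$ conditions. For $x\in B$, the function
$$s\mapsto\frac{f(s)\,e^{-\omega(s-x)^2}}{\sin\pi\nu s},\qquad\omega=\frac{\pi\nu\theta'}{D'^2},$$
is then holomorphic on the rectangle. On the horizontal sides $|\sin\pi\nu s|\ge\sinh\pi\nu\theta'$, and the Gaussian factor has modulus at most $e^{\omega\theta'^2}$. On the vertical sides $|\sin\pi\nu s|\ge1$, and the Gaussian factor has modulus at most $e^{\omega(\theta'^2-D'^2)}$. The maximum principle at $s=x$ gives
$$|f(x)|\le C\exp\{-\pi\nu\theta'(1-\theta'^2/D'^2)\}\,\|f\|_{\mathcal A}.$$
Hence, for every $\tau'<\tau$, the $r$th singular value of the restriction map $\mathcal A\to L^2(B)$ is at most $C_{\tau'}e^{-\tau'r}$.

For general $p$, the restriction map is a tensor product of $p$ such maps, and its singular values are products of theirs. A product exceeding $e^{-\ell}$ has indices satisfying $r_1+\dots+r_p\le(\ell+C)/\tau'$. There are $(1+o(1))(\ell/\tau')^p/p!$ such indices. Let $\tau'\uparrow\tau$. $\blacksquare$

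**Proposition C.2.** *Use the notation of Steps 1 and 2 of the proof of Theorem 3.1.*

*(a) There are sets $E_V\subset\mathbb R^p$ with $\bigcup_V\beta_V(E_V)=\mathbb R^p$, and constants $C,\delta>0$, with the following property. If $s\in E_V$, then $|s_{j-1}|\le|s_j|+C$ for all $j$, and $\beta_V(s+\zeta)\in\mathcal D$ for all $\zeta\in\mathbb C^p$ with $|\zeta|_\infty\le\delta$.*

*(b) For each $\theta\in(0,\pi/4)$ there are $\Delta,C$ such that every $\Delta$-separated $s$ satisfies*
$$\big|\log\varphi(\beta_V(s))-\max(|s_p|,2|s_d|)\big|\le C,$$
*and $\beta_V(s+i\zeta)\in\mathcal D$ for all $\zeta\in[-\theta,\theta]^p$.*

*Proof.* A row $u_i$ of level $l$, meaning $u_i\in V_l\setminus V_{l-1}$, has $u_i^Te_l\ne0$ and $u_i^Te_j=0$ for $j>l$.

(a) For a constant $C_0\ge1$, let $E_V$ consist of those $s$ for which
$$|\sinh s_j|\le C_0|u_i^T\beta_V(s)|\quad\text{whenever }u_i\text{ has level at least }j .$$
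Given $\beta$, build a flag greedily. Obtain $V_j$ from $V_{j-1}$ by adjoining a row that minimizes $|u_i^T\beta|$ among the rows outside $V_{j-1}$. The successive minima $m_j$ are nondecreasing.

The fixed row $u_{i_j}$ is a combination of the first $j$ greedy rows, with coefficients from a finite list. Hence $|u_{i_j}^T\beta|\le Cm_j$. Every row of level at least $j$ has $|u_i^T\beta|\ge m_j$. So $\beta\in\beta_V(E_V)$ if $C_0$ is large enough, independently of $\beta$.

Now let $s\in E_V$. The defining inequality for the row $u_{i_j}$ gives $|\sinh s_{j-1}|\le4C_0|\sinh s_j|$, and thus $|s_{j-1}|\le|s_j|+C$. If $|\zeta|_\infty\le\delta\le1$, then
$$|\sinh(s_j+\zeta_j)-\sinh s_j|\le C\delta(1+|\sinh s_j|).$$
Therefore $u_i^T\beta_V(s+\zeta)=x+x'$, where $x=u_i^T\beta_V(s)$ is real and $|x'|\le C\delta(1+|x|)$. For small $\delta$,
$$\operatorname{Re}[(x+x')^2]\ge x^2-2|x||x'|-|x'|^2>-1 .$$

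(b) If $s$ is $\Delta$-separated and $u_i$ has level $l$, the $l$th term dominates:
$$u_i^T\beta_V(s+i\zeta)=\pm2(u_i^Te_l)\,e^{|s_l|\pm i\zeta_l}\big(1+O(e^{-\Delta})\big).\tag{A12}$$
The argument of its square is at most $2\theta+O(e^{-\Delta})$ in absolute value. This is less than $\pi/2$ for large $\Delta$, so the point lies in $\mathcal D$.

In the same way, $|\beta_V(s)|$ is comparable to $e^{|s_p|}$. The vectors $e_{j+1},\dots,e_p$ span $V_j^\perp$. By the definition of $d$, it follows that $Qe_j=0$ for $j>d$, and that $Qe_d\ne0$ when $d\ge1$. Hence $\beta_V(s)^TQ\beta_V(s)$ is comparable to $e^{2|s_d|}$ when $d\ge1$, and vanishes when $d=0$. This gives the estimate for $\varphi$. $\blacksquare$
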